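# THE OPTIMAL RATE OF DATA SELECTION IN ANY DIMENSION: GRADIENT BALANCING AND VALIDATION CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence-based sampling scores training examples and then draws them independently. We ask how small the validation risk after retraining can be when the $B$ examples may be chosen in any way, and we answer this for convex Lipschitz prediction in arbitrary dimension. For logistic and frozen-feature softmax losses, the optimal worst-case excess risk against predictors of norm $R$ has order $(R^2/B)^{2/3}$. The best Horvitz–Thompson Poisson design stays at $B^{-1/2}$. Hence order $n^{3/4}$ selected examples are necessary and sufficient to keep the guarantee of $n$ random ones. For losses with smoothness of order $p\in[1,2]$, the optimal exponent is $p/(p+1)$. The upper bound uses a pilot fit on $B$ random examples, one gradient per candidate, and unweighted ridge retraining. The lower bound holds for every selection rule and every weighting. For an arbitrary validation task, we also determine the minimax cost of selection, up to constants, in terms of the validation gradient, the spectrum of the validation curvature, and the ridge level. One design attains it for all tasks without seeing validation data.

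## 1 INTRODUCTION

Data selection aims to replace a large training set by a small one that yields an equally good model. Common methods score each example by its estimated influence on a validation loss (Koh & Liang, 2017; Xia et al., 2024), or sample it with a probability derived from its influence function (Wang et al., 2018; Ting & Brochu, 2018).

Anonymous (2027) pose the underlying problem directly: minimize the expected validation risk after retraining, subject to a budget $B$. They show that validation curvature controls this risk, and give inclusion probabilities within $o(B^{-1})$ of the best Poisson design when the validation gradient vanishes. Their benchmark includes examples independently, their probabilities require the full-data fit, and their training curvature is bounded below. The last condition excludes the usual high-dimensional regime, in which regularization decreases as the budget grows. How much selection can achieve without these restrictions is left open.

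**Our contributions** For ridge-regularized learning from $B$ random examples, the classical estimation error is $1/(\lambda B)$. We prove that balancing pilot gradients replaces it by $1/(\lambda B)^p$, where $p$ is the order of smoothness of the loss (Theorem 1). The bound has no dimension factor, no logarithm of $B$, and no assumption on the feature spectrum. We then show that the resulting rate cannot be improved by any selector, even with a much more powerful learner (Theorem 3). Table 1 summarizes these rates. When the validation task differs from the training distribution, Theorems 2 and 4 give matching bounds for every validation gradient and curvature. Proposition 2 extends the upper bound, in its dependence on $B$ and the validation task, to smooth nonconvex training.

Table 1: Worst-case excess risk against the unit ball, in unrestricted dimension.

| Selection | Loss | Excess risk | Budget for excess risk $n^{-1/2}$ |
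|---|---|---|---|
| Best Poisson design | logistic | $\Omega(B^{-1/2})$ | $\Omega(n)$ |
| Best rule | convex Lipschitz | $\Theta(B^{-1/2})$ | $\Theta(n)$ |
| Best rule | smooth of order $p$ | $\Theta(B^{-p/(p+1)})$ | $\Theta(n^{(p+1)/(2p)})$ |
| Best rule | logistic, softmax | $\Theta(B^{-2/3})$ | $\Theta(n^{3/4})$ |

## 2 Preliminaries

Let $P$ be the training distribution, either a population or the empirical distribution of a fixed pool. An example $Z$ has a loss $\ell_Z:\mathbb R^d\to\mathbb R$. We write $Qf$ for the average of $f(Z)$ under a distribution $Q$, and $P_S$ for the uniform distribution on a multiset $S$. The risk $F(\theta):=P\ell(\theta)$ is assumed finite. The full-data fit and the subset fit are

$$
\hat\theta:=\arg\min_\theta\Big\{F(\theta)+\tfrac\lambda2\|\theta\|^2\Big\},\qquad
\hat\theta_S:=\arg\min_\theta\Big\{P_S\ell(\theta)+\tfrac\lambda2\|\theta\|^2\Big\}. \tag{1}
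$$

A random vector $Y$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle u,Y\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. It then has mean zero and covariance at most $s^2I$. The letters $c,C$ denote positive absolute constants, and subscripts show any other dependence.

### 2.1 Losses

**Assumption 1 (Smoothness of order $p$).** *Let $1<p\le2$ and $\kappa\ge1$. Each $\ell_Z$ is convex and differentiable, and there is a seminorm $N_Z\le\|\cdot\|$ such that, for all $\theta,v$,*

$$
|\langle\nabla\ell_Z(\theta),v\rangle|\le N_Z(v),\qquad
\ell_Z(\theta+v)\le\ell_Z(\theta)+\langle\nabla\ell_Z(\theta),v\rangle+N_Z(v)^p. \tag{2}
$$

*Moreover, $\mathbb E_YN_Z(Y)^2\le\kappa$ for every $1$-sub-Gaussian vector $Y$.*

The seminorm measures how much $v$ changes the predictions on $Z$. Two families satisfy the assumption in every dimension.

*Scalar predictions.* Let $\ell_Z(\theta)=\Lambda_Z(\langle z,\theta\rangle)$ with $\|z\|\le1$. Suppose $\Lambda_Z$ is convex and $1$-Lipschitz, and its derivative is $(p-1)$-Hölder with constant one. Then $N_Z(v)=|\langle z,v\rangle|$ and $\kappa=1$ work. The logistic and Huber losses have $p=2$.

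*Frozen-feature softmax.* Let $\ell_Z$ be the cross-entropy averaged over $T$ tokens, each with at most $J$ classes and logits $\langle x_{tj},\theta\rangle$, where $\|x_{tj}\|\le1/2$. Put $N_Z(v)^2=\frac4T\sum_t\max_j\langle x_{tj},v\rangle^2$. A token's gradient is a mean feature minus an observed feature, and its Hessian is a feature covariance. This gives Eq. 2 with $p=2$. A $1$-sub-Gaussian scalar $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$, so Jensen's inequality gives $\kappa=4\log(2J)$.

### 2.2 Independent and Balanced Sampling

On a pool of size $m$, a Poisson design includes example $i$ independently with probability $\pi_i$, where $\sum_i\pi_i\le B$. Retraining uses the Horvitz–Thompson (HT) weight $1/(m\pi_i)$. As in Anonymous (2027), we require $\pi_i\ge c_0B/m$ for a fixed $c_0\in(0,1)$.

Our design uses dependent signs, supplied by the following result of Bansal et al. (2019), with the constant of Harshaw et al. (2024).

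**Fact 1 (Gram–Schmidt walk).** *Given vectors $b_1,\dots,b_s$ of Euclidean norm at most one, one can sample in polynomial time signs $\epsilon_j\in\{\pm1\}$ such that $\sum_j\epsilon_jb_j$ is $1$-sub-Gaussian.*

## 3 Method

We first describe the design and the parameter error that it produces. We then bound the risk on the training distribution and on arbitrary validation tasks. All proofs are in Appendix A.

### 3.1 Balancing Pilot Gradients

Fix $n=2^KB$.

1. Fit a pilot $\theta_0$ by Eq. 1 on $B$ independent draws from $P$.
2. Draw $n$ further independent candidates $S_K$, and compute their gradients $\phi_Z:=\nabla\ell_Z(\theta_0)$.
3. For $k=K,\dots,1$, split $S_k$ into $s_k=2^{k-1}B$ pairs $(Z_j,Z_j')$. Apply Fact 1 to the vectors
$$
b_j=\tfrac1{\sqrt2}\big(\tfrac12(\phi_{Z_j}-\phi_{Z'_j}),\,e_j\big)\in\mathbb R^{d+s_k},
$$
where $e_j$ is a standard basis vector. Keep $Z_j$ if $\epsilon_j=1$ and $Z_j'$ otherwise. This defines $S_{k-1}$.
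4. Retrain by Eq. 1 on $S:=S_0$.

The set $S$ has exactly $B$ members, and each candidate is kept with probability $B/n$. For a fixed pool, candidates are drawn with replacement and $n$ can be as large as we wish. Step 3 is Gram–Schmidt thinning (Carrell et al., 2025), with the extra coordinates $e_j$ used by Harshaw et al. (2024). Our contribution is the analysis of the retrained model.

Throughout, put

$$
\mathcal E:=\frac1{(\lambda B)^p}+\frac1{\lambda n}.
$$

**Proposition 1 (Retraining error).** *Under Assumption 1 and $\lambda B\ge1$, we have $\hat\theta_S-\hat\theta=y+v$, where*

$$
y\text{ is }\frac{2}{\lambda B}\text{-sub-Gaussian},\qquad
\mathbb E\|y\|^2\le\frac4{\lambda^2B},\qquad
\lambda\,\mathbb E\|v\|^2\le C\kappa\,\mathcal E. \tag{3}
$$

The vector $y$ can be as long as the error of random sampling. It is, however, small in every fixed direction, and a single prediction depends on few directions.

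### 3.2 Validation Excess Risk Bound

Suppose first that validation examples also come from $P$.

**Theorem 1 (Oracle inequality for selected data).** *Under Assumption 1 and $\lambda B\ge1$,*

$$
\mathbb EF(\hat\theta_S)\le\min_\theta\Big\{F(\theta)+\tfrac\lambda2\|\theta\|^2\Big\}
+C_p\kappa^2\Big(\frac1{(\lambda B)^p}+\frac1{\lambda n}\Big). \tag{4}
$$

*In particular, if $0<R^2\le B$ and $\lambda=\max\{B^{-1}(B/R^2)^{1/(p+1)},\,(R\sqrt n)^{-1}\}$, then*

$$
\mathbb EF(\hat\theta_S)-\min_{\|\theta\|\le R}F(\theta)\le
C_p\kappa^2\Big[\Big(\frac{R^2}B\Big)^{p/(p+1)}+\frac R{\sqrt n}\Big]. \tag{5}
$$

The term $R/\sqrt n$ is the classical guarantee for training on all $n$ candidates (Shalev-Shwartz et al., 2010). For cross-entropy and fixed $R$, a subset of size $n^{3/4}$ therefore keeps that guarantee. No model is ever fitted on more than $B$ examples.

The proof cannot rely on the retrained parameters being close to $\hat\theta$. For $p=2$, $R=1$ and $\lambda=B^{-2/3}$, Eq. 3 allows $\|y\|$ to grow like $B^{1/6}$. We instead compare objective values at the shifted point $\hat\theta+y$, and transfer the comparison from $S$ to $P$ by a multiplicative deviation bound.

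### 3.3 Arbitrary Validation Tasks

Now let $F_{\rm val}$ be any function satisfying

$$
F_{\rm val}(\hat\theta+\Delta)\le F_{\rm val}(\hat\theta)+\langle g,\Delta\rangle+\tfrac12\Delta^\top V\Delta\qquad\text{for all }\Delta, \tag{6}
$$

where $V\succeq0$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Define

$$
\mathcal M(g,V):=\frac{\|g\|}{\lambda^{3/2}B}+\frac{\sigma_1}{\lambda^3B^2}+\frac{\sigma_1+\dots+\sigma_B}{\lambda^2B^2}. \tag{7}
$$

**Theorem 2 (One design for all validation tasks).** *Suppose Assumption 1 holds with $p=2$, that $1/B\le\lambda\le1$, and that $n\ge B^2$. Then*

$$
\mathbb EF_{\rm val}(\hat\theta_S)-F_{\rm val}(\hat\theta)\le C\kappa\,\mathcal M(g,V).
$$

*If instead $F_{\rm val}$ is an average of losses satisfying Assumption 1 with $p=2$, the same difference is at most $C\kappa\big(\|\nabla F_{\rm val}(\hat\theta)\|\lambda^{-3/2}B^{-1}+\lambda^{-3}B^{-2}\big)$.*

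Consider the ridge-regularized softmax model of Anonymous (2027), with fixed $\lambda$ and validation gradient $O(r_B)$. Their design is within $O(r_B/B+B^{-3/2})$ of the *best Poisson design*, which itself typically loses order $B^{-1}$ to the full data. Theorem 2 gives $O(r_B/B+B^{-2})$ relative to the *full-data model*.

### 3.4 Nonconvex Training

Many training procedures return the solution $x(Q)$ of an equation $QU(x)=0$, with one map $U_Z$ per example. For $T$ steps of gradient descent, $x$ is the trajectory $(\theta^{(1)},\dots,\theta^{(T)})$. The $t$-th block of $U_Z(x)$ is a fixed multiple of $\theta^{(t)}-\theta^{(t-1)}+\eta\nabla\ell_Z(\theta^{(t-1)})$.

**Proposition 2 (Smooth training procedures).** *Suppose $\|U_Z(x)-U_{Z'}(x)\|\le2$ always, and each Jacobian $DU_Z$ is bounded by $L$ and $L$-Lipschitz in operator norm. Suppose also that every mixture $QU$ is a bijection with an $L$-Lipschitz inverse. Run the design with $n\ge B^2$ and $\phi_Z=U_Z(x_0)$, where $x_0$ is the solution on the pilot sample. If $F_{\rm val}$ satisfies Eq. 6 around $x(P)$, then*

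$$
\mathbb EF_{\rm val}(x(P_S))-F_{\rm val}(x(P))\le C_L\Big(\frac{\|g\|}B+\frac{\sigma_1+\dots+\sigma_B}{B^2}\Big).
$$

Gradient descent satisfies these conditions for any losses, convex or not, whose first three derivatives are bounded. Indeed, its equations can be inverted one step at a time. The constant $L$ does not depend on the dimension, but it may grow exponentially with the training horizon.

## 4 Lower Bounds

### 4.1 All Selection Rules

For scalar prediction losses, ridge retraining with any weights and any $\lambda$ returns a vector in the span of the selected features. So does stochastic gradient descent from zero, with any order, step sizes and momentum.

We also allow learners that leave this span. In a *bounded scheme*, the selector knows $P$ and sends an ordered list of at most $B$ examples, together with one of $M$ messages. An arbitrary learner then outputs a vector of norm at most $M$. The two may share random bits. The number $M$ may depend on $B$ and $R$ in any way, but not on $d$.

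**Theorem 3 (The exponent is optimal).** *Let $1\le p\le2$ and $0<R^2\le B$. There is a pool of $2B$ losses $\Lambda(\langle z_i,\theta\rangle)$ for which (a) and (b) below hold. The losses satisfy Assumption 1 with $\kappa=1$ when $p>1$, are logistic when $p=2$, and are convex and $1$-Lipschitz when $p=1$.*

*(a) Every $\theta$ in the span of $B$ of the $z_i$ satisfies*
$$
F(\theta)-\min_{\|\theta'\|\le R}F(\theta')\ge\frac1{512}\Big(\frac{R^2}B\Big)^{p/(p+1)}.
$$

*(b) Every bounded scheme has expected excess risk at least half of this on some rotated copy of the pool in sufficiently high dimension.*

*(c) On another pool with the same $\Lambda$, every $\theta$ in the span of $B$ features with $\|\theta\|\le R$ has excess risk at least $R/(100\sqrt B)$.*

Parts (a) and (b) match Eq. 5. For $p=1$ they match random sampling, so selection improves the worst-case rate only when the loss has some smoothness. Part (c) shows that the improvement also requires the retrained model to leave the comparator ball.

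### 4.2 All Validation Curvatures

**Theorem 4 (Equation 7 is optimal).** *Let $d\ge2B+3$ and $1/B\le\lambda\le1$. For every $g\in\mathbb R^d$ and $V\succeq0$, there is a pool satisfying Assumption 1 with $p=2$ and $\kappa=1$ with the following property. For every nonempty multiset $S$ of at most $B$ examples, $\Delta=\hat\theta_S-\hat\theta$ satisfies*

$$
\langle g,\Delta\rangle+\tfrac12\Delta^\top V\Delta\ge c\,\mathcal M(g,V).
$$

Thus validation curvature determines the minimax cost of unweighted selection, although the selector does not need to know that curvature to attain it.

### 4.3 Poisson Designs

**Proposition 3 (Poisson designs do not improve the exponent).** *Fix $c_0$. For all large $B$, there is a logistic pool with unit features, whose risk $F$ has a minimizer of norm at most one, with the following property. For every Poisson design and every $\lambda>0$, HT-weighted ridge retraining has expected excess risk at least $c/\sqrt B$.*

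The probabilities here may depend on all features and labels. In particular, the bound covers the exact optimizer of the design problem in Anonymous (2027).

## 5 Related Work

**Optimal subsampling and sampling coresets** Wang et al. (2018), Ting & Brochu (2018), Vayness & Sangnier (2026) and Anonymous (2027) optimize the leading variance constant of non-uniform sampling. Alishahi & Phillips (2024) and Alishahi et al. (2026) give dimension-free samples that approximate a regularized objective at every parameter, with sizes proportional to $\varepsilon^{-2}$. We ask only for a good retrained predictor, for which the optimal size is $\varepsilon^{-3/2}$ when $p=2$.

**Balanced sampling and thinning** Balancing is classical in survey sampling (Deville & Tillé, 2004), and gradient matching is an established selection method (Killamsetty et al., 2021). Discrepancy gives coresets of size $\sqrt d/\varepsilon$ for several losses (Karnin & Liberty, 2019). Gong et al. (2024) apply kernel thinning to ridge regression, with bounds that depend on the rank or covering numbers of the kernel.

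The closest technique is that of Carrell et al. (2025). They introduce Gram–Schmidt thinning and bound errors of sample means by splitting a spectrum into a head and a tail. The last term of Eq. 7 comes from a split of this kind. An exponent $2/3$ also arises when balancing is used to reorder stochastic gradients (Lu et al., 2022), where every example is still used. We are not aware of an earlier dimension-free bound below $B^{-1/2}$ for retraining on a subset under Assumption 1 alone.

**Limits of data selection** Hanneke et al. (2025) show that $d+1$ weighted examples reproduce a strictly convex fit, and that risk ratios for least squares are unbounded with fewer than $d$ examples. They raise the question of additive error on bounded domains. Our results treat additive error against a norm ball in unrestricted dimension. Inane et al. (2026) study a different obstacle, the difficulty of identifying a good subset from limited validation data.

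**Generalization for smooth losses** Lemma 2 is a version, for dependent samples, of the optimistic rates of Srebro et al. (2010). Its proof applies the Gaussian PAC-Bayes margin argument of Langford & Shawe-Taylor (2002) at every loss level.

## 6 Conclusion

The smoothness of the loss determines the optimal dimension-free exponent of data selection. For a fixed ridge learner, the validation gradient and the top $B$ eigenvalues of the validation curvature determine the minimax cost. Balancing the gradients of a small pilot attains both rates.

The results are theoretical and concern the worst case. The pool in Theorem 3 is not well specified, and faster rates may hold for well-specified models. We have not optimized the dependence on $\kappa$ or the running time. For nonconvex training, obtaining useful constants over long horizons remains open.

## REFERENCES

M. Alishahi and J. M. Phillips. No dimensional sampling coresets for classification. arXiv:2402.05280, 2024.

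M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

Anonymous. Rethinking influence-based data selection: A curvature-aware sampling framework for visual instruction tuning. Under review at ICLR, 2027.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. In *ICML*, 2025.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

A. Gong, K. Choi, and R. Dwivedi. Supervised kernel thinning. In *NeurIPS*, 2024.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. In *COLT*, 2025.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 119, 2024.

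A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. In *ICML*, 2021.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. In *ICML*, 2017.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NeurIPS*, 2002.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In *NeurIPS*, 2022.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

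N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

D. Ting and E. Brochu. Optimal subsampling with influence functions. In *NeurIPS*, 2018.

E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

H. Wang, R. Zhu, and P. Ma. Optimal subsampling for large sample logistic regression. *JASA*, 113, 2018.

M. Xia, S. Malladi, S. Gururangan, S. Arora, and D. Chen. LESS: Selecting influential data for targeted instruction tuning. In *ICML*, 2024.

## A SUPPORTING RESULTS AND PROOFS

- Appendix A.1 collects the properties of the design.
- Appendices A.2 and A.3 prove Proposition 1 and Theorem 1.
- Appendix A.4 proves Theorem 2 and Proposition 2.
- Appendices A.5–A.7 prove the lower bounds and can be read independently.

### A.1 PROPERTIES OF THE DESIGN

Write $P_k:=P_{S_k}$, so that $P_0=P_S$. Let $\xi:=(P_S-P_K)\phi$ be the imbalance of the pilot gradients.

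**Lemma 1.** *The design has the following properties.*

*(a) The vector $\xi$ is $(2/B)$-sub-Gaussian, and $\mathbb E\|\xi\|^2\le4/B$.*

*(b) If $f$ is vector valued and determined by the pilot, then $\mathbb E\|(P_S-P_K)f\|^2\le\frac4B\,\mathbb EP\|f\|^2$.*

*(c) Under Assumption 1, $\mathbb E\,P_SN(\xi)^2\le C\kappa/B^2$.*

*(d) If $f$ is deterministic with values in $[0,1]$, then $\mathbb E\exp\{\frac B8(Pf-4P_Sf)\}\le1$.*

*(e) If $f$ is deterministic and $\|f\|\le1$, then $\mathbb E\|(P_S-P)f\|^4\le C/B^2$.*

*Proof.* At level $k$,

$$
(P_{k-1}-P_k)f=\frac1{2s_k}\sum_{j=1}^{s_k}\epsilon_j\big(f(Z_j)-f(Z_j')\big). \tag{A.1}
$$

Condition on everything before this level. By Fact 1, the sign vector $\epsilon$ is $\sqrt2$-sub-Gaussian, and $\xi_k:=(P_{k-1}-P_k)\phi$ is $(\sqrt2/s_k)$-sub-Gaussian. In particular, the increments in Eq. A.1 are martingale differences, and $\mathbb E\epsilon\epsilon^\top\preceq2I$. Note also that $\sum_k1/s_k\le2/B$.

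(a) The conditional variance parameters sum to $\sum_k2/s_k^2\le4/B^2$. Since $\|\phi_{Z_j}-\phi_{Z_j'}\|\le2$, we also have $\mathbb E\|\xi_k\|^2\le2/s_k$. These second moments add.

(b) The conditional second moment of Eq. A.1 is at most $(2s_k^2)^{-1}\sum_j\|f(Z_j)-f(Z_j')\|^2\le(2/s_k)P_k\|f\|^2$. The candidates are independent of the pilot, so the martingale property gives $\mathbb EP_k\|f\|^2=\mathbb EP\|f\|^2$. Sum over $k$.

(c) We have $P_S\le2^kP_k$ as measures, and $S_k$ is fixed before $\xi_k$ is drawn. Therefore

$$
\mathbb EP_SN(\xi_k)^2\le2^k\,\mathbb EP_kN(\xi_k)^2\le2^k\cdot\frac{2\kappa}{s_k^2}=\frac{8\kappa}{2^kB^2}.
$$

The square roots are summable in $k$, and Minkowski's inequality finishes the proof.

(d) Since $0\le f\le1$, we have $\sum_j(f(Z_j)-f(Z'_j))^2\le2s_kP_kf$. The conditional expectation of $e^{-tP_{k-1}f}$ is thus at most $\exp\{-(t-t^2/(2s_k))P_kf\}$. Start with $t=B/2$ and apply this for $k=1,\dots,K$. The coefficient decreases in total by at most $\frac{B^2}8\sum_k1/s_k\le B/4$. Hence

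$$
\mathbb Ee^{-\frac B2P_Sf}\le\mathbb Ee^{-\frac B4P_Kf}\le\Big(1-\frac B{8n}Pf\Big)^n\le e^{-\frac B8Pf}.
$$

The middle step uses independence and $e^{-x}\le1-x/2$ on $[0,1]$.

(e) The square of an $s$-sub-Gaussian scalar has $L^2$ norm at most $Cs^2$. Apply this to each coordinate of Eq. A.1 and sum. The squared Euclidean norm of that increment then has $L^2$ norm at most $C/s_k$. Expanding the fourth power of an independent average gives $\mathbb E\|(P_K-P)f\|^4\le C/n^2$. Combine these bounds by Minkowski's inequality in $L^4$. □

### A.2 PROOF OF PROPOSITION 1

**Bregman remainders** Define

$$
\beta_Z(u):=\ell_Z(\hat\theta+u)-\ell_Z(\hat\theta)-\langle\nabla\ell_Z(\hat\theta),u\rangle,\qquad \rho(t):=\min(t,t^p).
$$

Convexity and Eq. 2 give $0\le\beta_Z(u)\le N_Z(u)^p$. The two parts of Eq. 2 together bound the second difference $\beta_Z(u+w)+\beta_Z(u-w)-2\beta_Z(u)$ by $2\rho(N_Z(w))$. Dropping a nonnegative term gives

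$$
\beta_Z(u+w)\le2\beta_Z(u)+2\rho(N_Z(w)). \tag{A.2}
$$

Also, $0\le\beta_Z(u-w)\le\beta_Z(u)-\langle\nabla\beta_Z(u),w\rangle+\|w\|^p$. Taking $w$ along the gradient, with length $\beta_Z(u)^{1/p}$, yields

$$
\|\nabla\beta_Z(u)\|\le2\beta_Z(u)^{1-1/p}. \tag{A.3}
$$

If $\beta_Z(u)=0$, this holds because $u$ is a minimizer.

**Accuracy of the pilot** We use the stability argument of Bousquet & Elisseeff (2002). Replacing one pilot example changes the gradient of the pilot objective by at most $2/B$, and so moves $\theta_0$ by at most $2/(\lambda B)$. The losses are $1$-Lipschitz. By exchangeability, the expected gap between $F(\theta_0)$ and the pilot's training loss is therefore at most $2/(\lambda B)$.

Since $\theta_0$ minimizes the pilot objective, its expected regularized risk exceeds that of $\hat\theta$ by at most $2/(\lambda B)$. Because $\nabla F(\hat\theta)=-\lambda\hat\theta$, the regularized excess at $\hat\theta+u$ equals $P\beta(u)+\frac\lambda2\|u\|^2$. Thus

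$$
\mathbb EP\beta(\theta_0-\hat\theta)\le\frac2{\lambda B}. \tag{A.4}
$$

**The gradient of the subset objective** At $\hat\theta$, this gradient is $(P_S-P)\nabla\ell(\hat\theta)=\xi+\xi'$, where

$$
\xi':=(P_K-P)\nabla\ell(\hat\theta)-(P_S-P_K)\nabla\beta(\theta_0-\hat\theta).
$$

Apply Lemma 1(b), Eqs. A.3 and A.4, and Jensen's inequality with exponent $2-2/p\le1$. This gives

$$
\frac{\mathbb E\|\xi'\|^2}\lambda\le\frac2{\lambda n}+\frac{32}{\lambda B}\Big(\frac2{\lambda B}\Big)^{2-2/p}\le C\mathcal E. \tag{A.5}
$$

The last step uses $\lambda B\ge1$ and $3-2/p\ge p$ for $p\in[1,2]$.

**Comparison at the shifted point** Put $y:=-\xi/\lambda$. Lemma 1(a) gives the first two claims in Eq. 3. Together with Lemma 1(c), Assumption 1 and Jensen's inequality, it also gives

$$
\mathbb EP_SN(y)^p+\mathbb EPN(y)^p\le C\kappa(\lambda B)^{-p}. \tag{A.6}
$$

Up to a term independent of $u$, the subset objective at $\hat\theta+y+u$ equals

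$$
P_S\beta(y+u)+\tfrac\lambda2\|u\|^2+\langle\xi',u\rangle.
$$

Its minimizer is $v:=\hat\theta_S-\hat\theta-y$. Compare $u=v$ with $u=0$, and use $|\langle\xi',v\rangle|\le\frac\lambda4\|v\|^2+\|\xi'\|^2/\lambda$. By Eqs. A.5 and A.6,

$$
\mathbb E\Big[P_S\beta(y+v)+\tfrac\lambda4\|v\|^2\Big]\le\mathbb EP_SN(y)^p+\frac{\mathbb E\|\xi'\|^2}\lambda\le C\kappa\mathcal E. \tag{A.7}
$$

This proves the last claim. □

### A.3 TRANSFER TO THE FULL DISTRIBUTION AND PROOF OF THEOREM 1

Equation A.7 controls the remainders on the selected examples. The next lemma controls them under $P$.

**Lemma 2.** *Let $v$ be any square-integrable random vector, possibly depending on $S$. For $0<h_0\le1$,*

$$
\mathbb EP\beta(v)\le C\Big[\mathbb EP_S\beta(v)+h_0+\kappa\,h_0^{1-2/p}\log^2(e/h_0)\,\frac{\mathbb E\|v\|^2}B\Big].
$$

*Proof.* Fix a level $h\ge h_0$ and set

$$
\tau:=\log(eh/h_0),\qquad s:=\frac{\rho^{-1}(h/4)}{3\sqrt{\kappa\tau}},\qquad f_u(Z):=\mathbf 1\{\beta_Z(u)>h\}.
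$$

Here $\rho^{-1}(t)=\max(t,t^{1/p})$. Let $G$ be an independent standard Gaussian vector. The function $N_Z$ is $1$-Lipschitz and $\mathbb EN_Z(G)\le\sqrt\kappa$. By Gaussian concentration, $N_Z(G)\le\sqrt\kappa+2\sqrt\tau\le3\sqrt{\kappa\tau}$ except with probability at most

$$
\delta:=e^{-2\tau}=\big(h_0/(eh)\big)^2.
$$

Outside this exceptional event, $\rho(N_Z(sG))\le h/4$. Applying Eq. A.2 in both directions, we obtain for every $Z$ and $v$

$$
\mathbf 1\{\beta_Z(v)>3h\}-\delta\le\mathbb E_Gf_{v+sG}(Z)\le\mathbf 1\{\beta_Z(v)>h/4\}+\delta. \tag{A.8}
$$

Let $X(u):=\frac B8(Pf_u-4P_Sf_u)$. The Kullback–Leibler divergence of $\mathcal N(v,s^2I)$ from $\mathcal N(0,s^2I)$ is $\|v\|^2/(2s^2)$. For every realization of $(S,v)$, the Donsker–Varadhan inequality therefore gives

$$
\mathbb E_GX(v+sG)\le\frac{\|v\|^2}{2s^2}+\log\mathbb E_Ge^{X(sG)}.
$$

The last term has nonpositive expectation, by Jensen's inequality, Fubini's theorem and Lemma 1(d). Combining this with Eq. A.8 gives

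$$
\mathbb EP\{\beta(v)>3h\}\le4\,\mathbb EP_S\{\beta(v)>h/4\}+5\delta+\frac{4\,\mathbb E\|v\|^2}{Bs^2}.
$$

Integrate over $h\ge h_0$, and bound the left side by one for $h<h_0$. The result is

$$
\tfrac13\mathbb EP\beta(v)\le16\,\mathbb EP_S\beta(v)+2h_0+
\frac{C\kappa\,\mathbb E\|v\|^2}B\int_{h_0}^\infty\frac{\log(eh/h_0)}{\max(h,h^{1/p})^2}\,dh.
$$

On $[h_0,1]$ we have $h^{-2/p}\le h_0^{1-2/p}/h$, so this part of the integral is at most $h_0^{1-2/p}\log^2(e/h_0)$. The part over $[1,\infty)$ equals $1+\log(e/h_0)$, which is at most twice that bound. □

*Proof of Theorem 1.* Take $y$ and $v$ from Appendix A.2. Equations A.2, A.6 and A.7 give

$$
\mathbb EP_S\beta(v)\le2\,\mathbb EP_S\beta(y+v)+2\,\mathbb EP_SN(y)^p\le C\kappa\mathcal E.
$$

Apply Lemma 2 with $h_0=(\lambda B)^{-p}\le\mathcal E$. By Eq. A.7, its last term is at most

$$
C\kappa^2\mathcal E\,(\lambda B)^{1-p}\log^2(e\lambda B)\le C_p\kappa^2\mathcal E,
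$$

because $p>1$ and $\lambda B\ge1$. Hence $\mathbb EP\beta(v)\le C_p\kappa^2\mathcal E$. A second use of Eqs. A.2 and A.6 gives $\mathbb EP\beta(y+v)\le C_p\kappa^2\mathcal E$.

Finally,

$$
F(\hat\theta_S)=F(\hat\theta)-\lambda\langle\hat\theta,y+v\rangle+P\beta(y+v).
$$

We have $\mathbb Ey=0$ and $-\lambda\langle\hat\theta,v\rangle\le\frac\lambda2\|\hat\theta\|^2+\frac\lambda2\|v\|^2$. Taking expectations and using Eq. A.7 proves Eq. 4.

The stated choice of $\lambda$ satisfies $\lambda B\ge1$. It makes each of $\lambda R^2$, $(\lambda B)^{-p}$ and $(\lambda n)^{-1}$ at most the bracket in Eq. 5. □

### A.4 PROOFS OF THEOREM 2 AND PROPOSITION 2

If $0\preceq\Sigma\preceq aI$ and $\operatorname{tr}\Sigma\le aB$, then

$$
\operatorname{tr}(V\Sigma)\le a(\sigma_1+\dots+\sigma_B). \tag{A.9}
$$

Indeed, in an eigenbasis of $V$, the diagonal entries of $\Sigma$ lie in $[0,a]$ and sum to at most $aB$.

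*Proof of Theorem 2.* Here $\mathcal E\le2(\lambda B)^{-2}$, so Proposition 1 gives $\mathbb E\|v\|^2\le C\kappa\lambda^{-3}B^{-2}$. Since $\mathbb Ey=0$, Eq. 6 bounds the expected excess by

$$
\|g\|\,(\mathbb E\|v\|^2)^{1/2}+\sigma_1\mathbb E\|v\|^2+\mathbb E\,y^\top Vy.
$$

Apply Eq. A.9 to $\Sigma=\mathbb Eyy^\top$ with $a=4/(\lambda B)^2$.

For the second claim, the linear term is bounded in the same way. The remainder of each validation loss is at most $2N_Z(y)^2+2\|v\|^2$, and $\mathbb EN_Z(y)^2\le4\kappa/(\lambda B)^2\le4\kappa\lambda^{-3}B^{-2}$. □

*Proof of Proposition 2.* Parts (a), (b) and (e) of Lemma 1 require only $\|\phi_Z-\phi_{Z'}\|\le2$, so they apply here. Put $\hat x=x(P)$ and $\Delta=x(P_S)-\hat x$.

Since $PU(\hat x)=0$, we have $\|U_Z(\hat x)\|\le2$. The Lipschitz inverse gives $\|\Delta\|\le L\|P_SU(\hat x)\|$, so $\mathbb E\|\Delta\|^4\le C_L/B^2$ by Lemma 1(e). The same inequality for the pilot sample gives $\mathbb E\|x_0-\hat x\|^2\le C_L/B$.

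Write $P_SU(\hat x)=\xi+\xi'$, where

$$
\xi'=P_KU(\hat x)+(P_S-P_K)\big(U(\hat x)-U(x_0)\big).
$$

Lemma 1(b) and $n\ge B^2$ give $\mathbb E\|\xi'\|^2\le C_L/B^2$.

Let $H=P\,DU(\hat x)$, so that $\|H^{-1}\|\le L$. Fix a unit vector $u$ and put $u'=H^{-\top}u$. A Taylor expansion of $P_SU(\hat x+\Delta)=0$ gives

$$
|\langle u,\Delta\rangle|\le|\langle u',\xi\rangle|+L\|\xi'\|
+\big\|(P_S-P)\,DU(\hat x)^\top u'\big\|\,\|\Delta\|+L^2\|\Delta\|^2.
$$

Each term has $L^2$ norm at most $C_L/B$. For the first, use Lemma 1(a). For the third, use Cauchy–Schwarz and Lemma 1(e), noting that $u'$ is deterministic.

Thus $\mathbb E\Delta\Delta^\top\preceq C_LB^{-2}I$ and $\mathbb E\|\Delta\|^2\le C_L/B$. The first bound gives $\mathbb E\langle g,\Delta\rangle\le C_L\|g\|/B$, and Eq. A.9 controls the quadratic term. □

### A.5 PROOF OF THEOREM 3

The pool is a slightly shifted regular simplex. The simplex is the standard obstruction to sparse approximation (see Jaggi, 2013).

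**The loss** Let $\Lambda(t)=\log2-t/2+\psi(t)$. For $p=2$, take $\psi(t)=\log\cosh(t/2)$, so that $\Lambda(t)=\log(1+e^{-t})$. For $p<2$, take $\psi(t)=\frac14\int_0^{|t|}\min(s,1)^{p-1}ds$. In each case $\Lambda$ has the required convexity, Lipschitz constant and smoothness, and

$$
\psi(t)\ge\tfrac1{10}\min(|t|,|t|^p)\ \text{ for all }t,\qquad \psi(t)\le|t|/4\ \text{ for }|t|\le1. \tag{A.10}
$$

**The pool** Let $u,e_1,\dots,e_{2B}$ be orthonormal, and let $\bar e$ be the average of the $e_i$. For $0<\gamma\le1/(4\sqrt B)$, set

$$
z_i=\gamma u+\tfrac12(e_i-\bar e).
$$

These vectors have norm at most one and mean $\gamma u$. Hence

$$
F(\theta)-F(0)=-\frac\gamma2\langle u,\theta\rangle+\frac1{2B}\sum_i\psi(\langle z_i,\theta\rangle).
$$

Since $\gamma R\le1$, Eq. A.10 gives

$$
F(Ru)-F(0)\le-\gamma R/4. \tag{A.11}
$$

**Part (a)** Let $\theta=\sum_{i\in I}\alpha_iz_i$, with $|I|=B$ and arbitrary real coefficients, and put $A=\sum_i\alpha_i$. Then $\langle u,\theta\rangle=\gamma A$. Each of the $B$ indices $j\notin I$ has $\langle z_j,\theta\rangle=A(\gamma^2-\frac1{8B})$. This has magnitude at least $t:=|A|/(16B)$. Therefore

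$$
F(\theta)-F(0)\ge\tfrac1{20}\big(\min(t,t^p)-at\big),\qquad a:=160B\gamma^2. \tag{A.12}
$$

Write $r=R^2/B\le1$ and choose

$$
\gamma=\frac{r^{(p-1)/(2p+2)}}{64\sqrt B},\qquad\text{so that}\qquad
a=\tfrac5{128}\,r^{(p-1)/(p+1)},\qquad\gamma R=\tfrac1{64}\,r^{p/(p+1)}.
$$

The right side of Eq. A.12 can be negative only if $t<1$ and $t^{p-1}<a$. This is impossible for $p=1$, and for $p>1$ it forces $t\le r^{1/(p+1)}$. In all cases,

$$
F(\theta)-F(0)\ge-\frac a{20}\,r^{1/(p+1)}=-\frac{r^{p/(p+1)}}{512}.
$$

Equation A.11 gives $F(Ru)-F(0)\le-r^{p/(p+1)}/256$. Subtracting proves (a).

**Part (b)** Embed the pool in $\mathbb R^d$ and rotate it uniformly at random. Fix the random bits of the scheme, a message, and an ordered list of at most $B$ indices. The learner's output $\theta$ is then a function of the listed features alone.

Let $E$ be the span of the listed features, and let $E'$ be the orthogonal complement of $E$ inside the span of the whole pool. Given the listed features, $E'$ is a uniformly random subspace of $E^\perp$ of dimension at most $2B$. The projection of $\theta$ onto $E'$ thus has expected squared norm at most $2BM^2/(d-B)$.

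There are at most $M(2B+1)^B$ choices of message and list. Summing over them shows that the largest of these projections has expected norm tending to zero as $d\to\infty$, uniformly in the random bits. The risk $F$ is $1$-Lipschitz and depends only on the projection onto $E\oplus E'$. By (a), the expected excess risk is therefore at least $r^{p/(p+1)}/512-o(1)$, whichever choice the selector makes. Some fixed rotation attains at least this average.

**Part (c)** Take $\gamma=1/(12\sqrt B)$. For $\theta$ as in (a), Cauchy–Schwarz gives

$$
\|\theta\|^2\ge\frac14\Big(\sum_i\alpha_i^2-\frac{A^2}{2B}\Big)\ge\frac{A^2}{8B}.
$$

If $\|\theta\|\le R$, then $F(\theta)-F(0)\ge-\gamma^2|A|/2\ge-\sqrt2R/(144\sqrt B)$. Equation A.11 gives $F(Ru)-F(0)\le-R/(48\sqrt B)$. The difference exceeds $R/(100\sqrt B)$. □

### A.6 PROOF OF THEOREM 4

We construct two kinds of pools. The first forces a bias in a prescribed direction. The second forces a rounding error in many directions.

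**Bias** Fix a unit vector $u$. Choose orthonormal $e_1,\dots,e_{2B}$ orthogonal to $u$, $g$ and $Vu$, and put $z_i=\frac12(\sqrt\lambda\,u+e_i)$. Use the loss $\Lambda(\langle z_i,\theta\rangle)$, where $\Lambda(t)=\frac12(1-t)^2$ on $[0,2]$, continued linearly outside. Assumption 1 holds with $p=2$ and $\kappa=1$.

For probability weights $w$, define

$$
q=\sum_i\frac{w_i}{1+w_i/(4\lambda)},\qquad
\bar r=\frac{4q}{4+q},\qquad
r_i=\frac{1-\bar r/4}{1+w_i/(4\lambda)},\qquad
\theta_w=\frac1\lambda\sum_iw_ir_iz_i.
$$

Then $\sum_iw_ir_i=\bar r$. Using $\langle z_i,z_j\rangle=\frac14(\lambda+\mathbf 1\{i=j\})$, we find $1-\langle z_i,\theta_w\rangle=r_i\in(0,1]$. So $\theta_w$ is stationary for the weighted ridge objective, and is its minimizer. Moreover, $\langle u,\theta_w\rangle=\bar r/(2\sqrt\lambda)$.

Let $b=1/(8\lambda B)\le1/8$. The full pool has $q=1/(1+b)$. By concavity, any $w$ supported on at most $B$ examples has $q\le1/(1+2b)$. The gap is at least $b/2$, and $d\bar r/dq\ge1/2$ on $[0,1]$. Hence every subset satisfies

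$$
\langle u,\Delta\rangle\le-\frac1{64\lambda^{3/2}B}.
$$

The vector $\Delta$ lies in the span of $u$ and the $e_i$. By the choice of the $e_i$,

$$
\langle g,\Delta\rangle=\langle g,u\rangle\langle u,\Delta\rangle,\qquad
\Delta^\top V\Delta\ge\langle u,\Delta\rangle^2\,u^\top Vu.
$$

If $g\ne0$, taking $u=-g/\|g\|$ gives the lower bound $c\|g\|\lambda^{-3/2}B^{-1}$. Taking $u$ to be a top eigenvector of $V$, signed so that $\langle g,u\rangle\le0$, gives $c\sigma_1\lambda^{-3}B^{-2}$.

**Rounding** Let $z_1,\dots,z_{2B}$ be the leading orthonormal eigenvectors of the compression of $V$ to $g^\perp$. By interlacing, $z_j^\top Vz_j\ge\sigma_{j+1}$. Use the linear losses $-\langle z_j,\theta\rangle$.

If $w_j$ is the frequency of example $j$ in $S$, then $\Delta=\lambda^{-1}\sum_j(w_j-\frac1{2B})z_j$. Each $w_j$ is zero or at least $1/B$. Thus $\langle g,\Delta\rangle=0$ and

$$
\Delta^\top V\Delta\ge\frac{\sigma_2+\dots+\sigma_{2B+1}}{4\lambda^2B^2}.
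$$

Since $\lambda\le1$, the largest of the three lower bounds is at least $c\,\mathcal M(g,V)$. Choose the corresponding pool. □

### A.7 PROOF OF PROPOSITION 3

Let $k=\lceil\sqrt B\rceil$, and let $m\ge4B$ be a multiple of $6k$. Split the pool into $k$ equal groups. Group $j$ consists of the losses $\log(1+e^{-\theta_j})$ and $\log(1+e^{\theta_j})$, in ratio $2:1$ for $j=1$ and $1:1$ otherwise. Then $F(\theta)=\frac1k\sum_jF_j(\theta_j)$ is minimized at $(\log2)e_1$. For $j\ge2$, we have $F_j(t)-F_j(0)=\log\cosh(t/2)$.

Let $a_j^+$ and $a_j^-$ be the total sampled HT weights of the two losses in group $j$. Put $A_j=a_j^++a_j^-$ and $D_j=a_j^+-a_j^-$, so that $\mathbb EA_j=1/k$. The retrained coordinate solves $2\lambda\theta_j+A_j\tanh(\theta_j/2)=D_j$. Therefore

$$
\frac{|D_j|}{2\lambda+A_j/2}\le|\theta_j|\le\frac{A_j}{2\lambda}. \tag{A.13}
$$

**Case $\lambda\ge1/k$** Equation A.13 gives $\mathbb E\theta_1\le1/2<\log2$. By Jensen's inequality, the first group alone contributes excess risk at least $(F_1(1/2)-F_1(\log2))/k\ge c/\sqrt B$.

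**Case $\lambda<1/k$** At least $k/2-1$ groups $j\ge2$ have total inclusion probability at most $2B/k$. For such a group, $\mathbb ED_j=0$, and Cauchy–Schwarz gives

$$
\nu:=\mathbb ED_j^2=\frac1{m^2}\sum_{i\in\text{group }j}\Big(\frac1{\pi_i}-1\Big)\ge\frac1{2kB}-\frac1{km}\ge\frac1{4kB}.
$$

The independent centered summands of $D_j$ are bounded by $1/(c_0B)$. Thus $\mathbb ED_j^4\le3\nu^2+\nu/(c_0B)^2\le4\nu^2$ for large $B$.

The Paley–Zygmund inequality gives $\Pr(D_j^2\ge\nu/2)\ge1/16$, and Markov's inequality gives $\Pr(A_j>32/k)\le1/32$. With probability at least $1/32$, Eq. A.13 therefore gives $|\theta_j|\ge c\sqrt{k/B}$. By Eq. A.10, each of these groups contributes expected excess risk at least $c/B$. Their total is at least $ck/B\ge c/\sqrt B$. □
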